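\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ave}{\mathbf{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rpub}{R_{\mathrm{pub}}}
\newcommand{\Rsec}{R_{\mathrm{sec}}}

\title{\large The number of outliers that a selected model can withstand\\ in high-dimensional regression}
\author{Claude}
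\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust variable selection method should return the same model when a few observations are replaced with outliers. We determine how many replacements can be withstood when weak coefficients may be present. Consider normal linear regression with $n$ observations, $P$ candidate variables, at most $s$ non-zero coefficients, and unit error variance. We require the selected model to contain every coefficient of size at least $b$, to contain no zero coefficient, and to stay the same when any $k$ responses are replaced. For every design and every $b$, each non-randomized rule fails, at some coefficient vector, with probability at least $1-\exp\{-k\sqrt{\log(s+1)/(8n)}\}$. Suppose now that the design is bounded and satisfies a restricted eigenvalue condition, that $b\le1$ is fixed, that $P\ge n$, and that $s^2\log P+s^3\log n=o(n)$. We construct a criterion, computed from one convex fit, that attains this bound up to a constant factor for all $k$. The optimal number of outliers is then of order $\sqrt{n/\log(s+1)}$. For randomized rules it is of order $n/\sqrt{s}$ if the outliers may depend on the random seed, and of order $n$ if they may not. Finally, for a fixed selection problem over a compact family of densities and large $n$, we show that the optimal number for non-randomized rules is of order $\sqrt{n/\log L}$, where $L\ge2$ is a topological covering number of the problem.
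\end{abstract}

\section{Introduction}
\label{sec:intro}

The outcome of a regression analysis is often reported as a list of explanatory variables, chosen by a criterion such as the BIC (\cite{schwarz}) or the extended BIC (\cite{chen}). Let the responses follow the normal linear regression model
\begin{equation}
 Y_i=\bx_i^\top\bb+\epsilon_i,\qquad \epsilon_i\stackrel{i.i.d.}{\sim}\mathrm{N}(0,1)\qquad(i=1,\ldots,n), \label{eq:model}
\end{equation}
where $\bX=(\bx_1,\ldots,\bx_n)^\top$ is a fixed $n\times P$ matrix and $\bb$ belongs to the set $\mathcal{B}_s$ of vectors with at most $s$ non-zero elements, $1\le s\le P$. The error variance is regarded as known and is scaled to one. A reported list is hard to trust if a handful of unusual responses could have produced a different one.

Kurata and Hirose \cite{kurata} proposed criteria, the E-DBBC and GE-DBBC, intended to keep the selection result in the presence of outliers while remaining consistent in high dimensions. Their main example is built on the BHHJ (density power) divergence of \cite{basu}. Their robustness theorem concerns an approximation to the \emph{value} of a criterion. The selected \emph{model} is examined numerically, through the concordance rate between the selections from raw and contaminated data. In their housing example, one outlier among $405$ responses gives average rates of $0.90$--$0.92$ for the robust E-DBBC and GE-DBBC. Thus about eight of the $91$ variables change status. One would like to know how much of this is unavoidable.

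Firstly, the theory of robust estimation does not answer this question. If every non-zero coefficient is large, an accurate robust estimator gives the true model from both data sets (see, e.g., \cite{ndaoud,smith} for selection and \cite{diakonikolas,gao} for estimation). The instability observed in practice (\cite{breiman,broderick}) can arise because several models fit almost equally well. Stability selection (\cite{meinshausen}) controls false selections but does not guarantee an unchanged model. The method of \cite{adrian} has a guarantee for all data sets, but it returns a collection of models, and what is guaranteed is that the collections usually overlap when one random observation is deleted. Our first aim is therefore: (i) to find the limit on the number of outliers that any rule returning a single model can withstand, without a lower bound on the non-zero coefficients.

Secondly, a bounded loss does not by itself reach this limit. When $s$ variables are borderline, a criterion with a fixed penalty per variable makes $s$ close decisions, and the outliers need to reverse only one of them. Our second aim is: (ii) to construct criteria that attain the limit.

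In this paper, we accomplish both aims up to constant factors. We ask the selected model to contain all coefficients of size at least $b$ and no zero coefficient. Suppose that the design is bounded and satisfies a restricted eigenvalue condition, that $P\ge n$, and that
\[
 C\left(s\sqrt{\frac{\log P}{n}}+s^{3/2}\sqrt{\frac{\log n}{n}}\right)\le b\le 1
\]
for a large constant $C$. For fixed $b$, this covers the growth rates of $P$ and $s$ assumed in \cite{kurata}. Then the largest number of outliers that can be withstood with probability $0.9$, uniformly over $\mathcal{B}_s$, has the following order.
\begin{center}
\begin{tabular}{|l|c|}\hline
 Type of rule & Number of outliers\\ \hline
 Non-randomized & $\sqrt{n/\log(s+1)}$\\
 Randomized, outliers may depend on the seed & $nb/\sqrt{s}$\\
 Randomized, outliers independent of the seed & $nb$\\ \hline
\end{tabular}
\end{center}
The first line is the main result. Its impossibility part holds for every design and every $b$, so no choice of divergence or penalty avoids it. On nearly orthogonal sign designs with slowly growing $s$, the all-subsets E-DBBC withstands only $O(\sqrt n/s)$ outliers. We also show that the first line is an instance of a law for general selection problems over compact families of densities.

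Several ingredients come from other fields. Topological lower bounds on the number of likely outputs of an algorithm were developed for list replicability in \cite{chase,dixon}, and volumetric versions appear in \cite{vanderwoude}. That about $\sqrt n$ replacements can reverse an uncertain decision is a known consequence of concentration of measure (\cite{harper,mahloujifar}). Our randomized rule uses the squared-sine weights and correlated sampling of \cite{kindler}; such roundings also underlie replicable estimation (\cite{impagliazzo,hopkins}), which compares two independent samples. To our knowledge, the three minimax rates, the general law, and the non-randomized construction are new. The construction rests on a converse to the concentration bound: a tie among $N$ models can be broken by the data themselves so that about $\sqrt{n/\log N}$ replacements are needed to reverse the outcome.

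Section~\ref{sec:setting} formulates the problem and introduces two estimators. Section~\ref{sec:criteria} gives the lower bounds and the criteria that attain them. Section~\ref{sec:disc} discusses what remains open. The regularity conditions and all proofs are in the Appendix.

\section{Concordance of selection and robust estimation}
\label{sec:setting}

\subsection{A minimax formulation of the concordance}

Fix $b>0$. We call a model $J\subset\{1,\ldots,P\}$ \emph{adequate} for $\bb$ if
\[
 \{j: |\beta_j|\ge b\}\subset J\subset\{j:\beta_j\ne0\}.
\]
If all non-zero coefficients have size at least $b$, only the true model is adequate. Otherwise the rule is free to keep or drop the weak variables.

A \emph{non-randomized rule} is a Borel map $\bY\mapsto\hat J(\bY)$, which may depend on $\bX$, $s$, and $b$. It is \emph{$k$-concordant} at $\bY$ if $\hat J(\bY')=\hat J(\bY)$ for every $\bY'$ that differs from $\bY$ in at most $k$ elements. This is the replacement scheme of the finite-sample breakdown point (\cite{donoho}); the positions and values of the outliers may depend on the data. The \emph{risk} of the rule is
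\begin{equation}
 \sup_{\bb\in\mathcal{B}_s}\prob_{\bb}\bigl\{\hat J(\bY)\text{ is not adequate, or }\hat J\text{ is not $k$-concordant at }\bY\bigr\}, \label{eq:risk}
\end{equation}
and $\Rdet(k)$ is its infimum over non-randomized rules. The event in Eq.~\eqref{eq:risk} is analytic, hence measurable after completion.

A \emph{randomized rule} $\hat J(\bY,\omega)$ also uses a seed $\omega$, independent of $\bY$. The same seed is used for the raw and contaminated data. There are two natural risks.
\begin{description}
 \item[Public seed.] We apply Eq.~\eqref{eq:risk} to $\hat J(\cdot,\omega)$ and take the probability over $(\bY,\omega)$. The outliers may thus depend on $\omega$. The minimax risk is $\Rpub(k)$.
 \item[Secret seed.] The vector $\bY'$ is generated from $\bY$, independently of $\omega$, by a possibly random mechanism that changes at most $k$ elements. The rule fails if $\hat J(\bY,\omega)$ is not adequate or differs from $\hat J(\bY',\omega)$. The supremum is over $\bb$ and the mechanism, and the minimax risk is $\Rsec(k)$.
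\end{description}
Clearly $\Rsec(k)\le\Rpub(k)\le\Rdet(k)$. Throughout, $k$ is an integer with $1\le k\le n$.

\subsection{Properties of two estimators under replacement}

Put $\lambda_0=\sqrt{(\log P)/n}$. Assumption~\ref{ass} in the Appendix involves a constant $\kappa\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

The first estimator is of the LASSO type:
\begin{equation}
 \hat\bb(\by)\in\arg\min_{\bb'\in\R^P}\left\{\sum_{i=1}^n\log\cosh(y_i-\bx_i^\top\bb')+n\lambda\|\bb'\|_1\right\},\qquad\lambda=10\kappa^2\lambda_0. \label{eq:lasso}
\end{equation}
If there are several minimizers, we take the one of least Euclidean norm. We write $\psi=\tanh$ for the derivative of the loss and apply it to vectors element-wise.

The second is a sparse regression depth estimator (\cite{rousseeuw,gao}): $\tilde\bb(\by)$ is a measurable choice of a minimizer over $\bb'\in\mathcal{B}_s$ of
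\begin{equation}
 \sup_{\bu\in\mathcal{B}_{2s}}\frac1n\sum_{i=1}^n\sign(\bx_i^\top\bu)\,\sign(y_i-\bx_i^\top\bb'). \label{eq:depth}
\end{equation}
Let $d(\by,\by')=\sum_i\min\{|y_i-y_i'|,1\}$. This metric is at most the Hamming distance and at most the $L^1$-distance.

\begin{proposition}
\label{prop:est}
Under Assumption~\ref{ass}, the following hold for every $\bb\in\mathcal{B}_s$.
\begin{description}
 \item[(a)] There is a non-random set $\mathcal{G}\subset\R^n$ such that, for all $\by,\by'\in\mathcal{G}$,
 \[
  \|\hat\bb(\by)-\bb\|_2\le C\sqrt s\,\lambda_0,\qquad\|\hat\bb(\by)-\hat\bb(\by')\|_2\le\frac{C\sqrt s}{n}\,d(\by,\by').
 \]
 With probability at least $1-1/n$, $\mathcal{G}$ contains every $\by$ with $d(\by,\bY)\le\sqrt n$.
 \item[(b)] Let $\delta_k=\sqrt s\,\lambda_0+k/n$. If $\delta_k\le c$, then with probability at least $1-1/n$, $\|\tilde\bb(\bY')-\bb\|_2\le C\delta_k$ for all $\bY'$ that differ from $\bY$ in at most $k$ elements.
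\end{description}
\end{proposition}

The proof uses standard arguments (cf.\ \cite{bickel,zhang,gao}). The estimates enter our criteria through the map $\bt:\R^P\to[0,1]^P$ defined by
\begin{equation}
 \theta_j(\bb')=\min\left\{1,\ \max\left\{0,\ \frac{2|\beta_j'|}{b}-\frac12\right\}\right\}. \label{eq:theta}
\end{equation}
If $\|\bb'-\bb\|_\infty\le b/4$, then $\theta_j(\bb')=0$ whenever $\beta_j=0$, and $\theta_j(\bb')=1$ whenever $|\beta_j|\ge b$.

\section{Model evaluation criteria with optimal concordance}
\label{sec:criteria}

\subsection{Limits of the concordance for arbitrary criteria}

The following theorem addresses aim (i). It does not need Assumption~\ref{ass}.

\begin{theorem}
\label{thm:lower}
Let $b>0$.
\begin{description}
 \item[(a)] For every design $\bX$,
 \[
  \Rdet(k)\ge1-\exp\left\{-k\sqrt{\frac{\log(s+1)}{8n}}\right\}.
 \]
 \item[(b)] If $\|\bX\bu\|_2\le\kappa\sqrt n\|\bu\|_2$ for all $\bu$ supported on $\{1,\ldots,s\}$, then
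 \[
  \Rpub(k)\ge1-\exp\left\{-\frac14\min\left(s,\frac{k\sqrt s}{\kappa nb}\right)\right\}.
 \]
 \item[(c)] Under the condition in (b), if $k^2\ge8\kappa nb$, then $\Rsec(k)\ge\frac{3}{16}\min\{1,k/(\kappa nb)\}$.
\end{description}
\end{theorem}

Part (a) has two steps. Lebesgue's covering theorem gives a coefficient vector in $[0,b]^s$ at which no adequate model is selected with probability above $1/(s+1)$. An isoperimetric inequality then shows that most points of such a small event lie within $O(\sqrt{n/\log(s+1)})$ replacements of its complement.

The bound applies to the DBBC, E-DBBC, and GE-DBBC for every divergence. It does not contradict the theorems of \cite{kurata}, which concern the values of the criteria and consistency without contamination.

\subsection{A non-randomized criterion that attains the limit}
\label{sec:gap}

Arrange the elements of $\bt(\hat\bb)$ as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$, breaking ties by index, and put $\theta_{(0)}=1$. For $\nu=0,\ldots,s$, let $J_\nu$ consist of the first $\nu$ variables in this order, and let
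\[
 \Gamma_\nu=\theta_{(\nu)}-\theta_{(\nu+1)}
\]
be the gap that separates $J_\nu$ from the other variables. A large gap protects the set $J_\nu$. It remains to protect the choice of $\nu$, since several gaps may be almost equal.

For this purpose, fix artificial explanatory variables $\bv_0,\ldots,\bv_s\in\{-1,1\}^n$ such that
\begin{equation}
 \|\bX^\top\bv_\nu\|_\infty\le3\kappa n\lambda_0,\qquad\bv_\nu^\top\bv_{\nu'}\le n/2\quad(\nu\ne\nu'). \label{eq:signs}
\end{equation}
Under Assumption~\ref{ass} they exist, because random signs satisfy Eq.~\eqref{eq:signs} with positive probability by Hoeffding's inequality. They are not a seed: our result holds for every fixed choice, and both $\bb$ and the outliers may depend on that choice. We select the model $J_{\hat\nu}$ that maximizes the \emph{gap criterion}
\begin{equation}
 \Lambda_\nu=\tau\,\Gamma_\nu+\bv_\nu^\top\psi(\bY-\bX\hat\bb),\qquad\tau=\frac{c_1nb}{\sqrt s}, \label{eq:gap}
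\end{equation}
taking the smallest maximizer. The second term is a robust score statistic for the artificial variable $\bv_\nu$.

We also consider a \emph{digit version}, which is less natural but needs a weaker condition on $b$. It computes $\hat\bb$ from the rounded responses $\bar Y_i=n^{-2}\lfloor n^2Y_i\rfloor$. It replaces the residuals in Eq.~\eqref{eq:gap} with $Z_i=\Phi^{-1}(n^2Y_i-\lfloor n^2Y_i\rfloor)$, where $\Phi$ is the standard normal distribution function and $\psi(-\infty)=-1$.

\begin{theorem}
\label{thm:gap}
Under Assumption~\ref{ass}, there are constants $c_1,C_1,C$, depending only on $\kappa$, with the following property. If $b\ge C_1s^{3/2}\lambda_0$, the risk of the gap criterion is at most
\[
 Ck\sqrt{\frac{\log(s+1)}{n}}\qquad\text{for every }k.
\]
The digit version satisfies the same bound if
\begin{equation}
 b\ge C_1\left(\sqrt s\,\lambda_0+s^{3/2}\sqrt{(\log n)/n}\right). \label{eq:bcond}
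\end{equation}
\end{theorem}

The criterion does not depend on $k$. Given the sign vectors, it requires one convex optimization, one sort, and $s+1$ inner products.

\subsection{A criterion with random prior weights}

Let $\omega=(E_J)_J$ be independent standard exponential variables, one for each model. For $\bt\in[0,1]^P$, define a probability distribution on models by
\[
 w_J(\bt)=\prod_{j\in J}\sin^2\frac{\pi\theta_j}{2}\prod_{j\notin J}\cos^2\frac{\pi\theta_j}{2}.
\]
We select the model that minimizes
\begin{equation}
 -2\log w_J(\bt)+2\log E_J \label{eq:random}
\end{equation}
at $\bt=\bt(\tilde\bb)$. The second term has the role of the model prior in a BIC-type criterion.

\begin{theorem}
\label{thm:random}
Under Assumption~\ref{ass}, for $0<b\le1$ and every $k$, this rule has risk at most $C\sqrt s\,\delta_k/b$ with a public seed, and at most $C\delta_k/b$ with a secret seed.
\end{theorem}

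\subsection{On the differences among the three types of rules}

We write $\asymp$ for equality up to factors depending only on $\kappa$. Theorems~\ref{thm:lower}--\ref{thm:random} give the following.

\begin{corollary}
\label{cor}
Suppose Assumption~\ref{ass}. If Eq.~\eqref{eq:bcond} holds, then for every $k$,
\[
 \Rdet(k)\asymp\min\left\{1,\ k\sqrt{\frac{\log(s+1)}{n}}\right\}.
\]
If $0<b\le1$ and $k\ge\sqrt{ns\log P}$, then
\[
 \Rpub(k)\asymp\min\left\{1,\frac{k\sqrt s}{nb}\right\},\qquad\Rsec(k)\asymp\min\left\{1,\frac{k}{nb}\right\}.
\]
\end{corollary}

Indeed, $\delta_k\le2k/n$ in the latter range, and $k^2\ge n\log n\ge8\kappa nb$ because (A-3) forces $n$ to be large. When also $b\ge Cs\lambda_0$, that range contains the values of $k$ at which the two risks pass $1/10$. This gives the table in Section~\ref{sec:intro}.

The non-randomized rate does not improve as $b$ grows. It is caused by the weak coefficients. If all non-zero coefficients have size at least $b$, where $C\sqrt s\lambda_0\le b\le1$, then thresholding $\tilde\bb$ at $b/2$ withstands $cnb$ outliers by Proposition~\ref{prop:est}(b).

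We next compare the gap criterion with the E-DBBC. Fix $\alpha>0$ and $\gamma\in(0,1)$. Up to an additive constant, the BHHJ loss for Eq.~\eqref{eq:model} is $\rho_\alpha(z)=-\frac{\alpha+1}{\alpha}(2\pi)^{-\alpha/2}e^{-\alpha z^2/2}$. By the \emph{all-subsets E-DBBC} we mean the rule that minimizes, over $|J|\le s$,
\begin{equation}
 2\inf_{\mathrm{supp}(\bb')\subset J}\sum_{i=1}^n\rho_\alpha(Y_i-\bx_i^\top\bb')+A_n|J|,\qquad A_n=\log n+2(1-\gamma)\log P. \label{eq:edbbc}
\end{equation}
This is the criterion of \cite{kurata}, evaluated at unpenalized fits.

\begin{proposition}
\label{prop:edbbc}
Suppose Assumption~\ref{ass} with fixed $\kappa$. Suppose that the first $s$ columns of $\bX$ have elements $\pm1$ and pairwise inner products $O(\sqrt{n\log n})$, that $s\to\infty$, and that $s^3\log P=o(\sqrt n)$. If $ks/\sqrt n\to\infty$, the risk of the all-subsets E-DBBC tends to one, whatever the value of $b$.
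\end{proposition}

In this setting with fixed $b$, the gap criterion withstands more outliers by a factor of order at least $s/\sqrt{\log s}$.

\subsection{On general selection problems}

The number $s+1$ has a meaning beyond linear regression. Let $Y_1,\ldots,Y_n$ be i.i.d.\ from $Q\in\mathcal{Q}$, where $\mathcal{Q}$ is a family of absolutely continuous distributions on $\R^p$ that is compact in total variation. Let there be finitely many answers $\iota$. Answer $\iota$ is adequate on a relatively open set $V_\iota\subset\mathcal{Q}$, and these sets cover $\mathcal{Q}$. Define $\Rdet(k)$ as before, except that whole observations, including any explanatory variables, may now be replaced.

Let $L$ be the least integer for which there are open sets $U_\iota\subset V_\iota$ that cover $\mathcal{Q}$, with no point in more than $L$ of them. This is a topological form of the list size studied in \cite{chase,dixon}.

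\begin{theorem}
\label{thm:general}
In this setting, suppose $L\ge2$. There are a universal constant $C$ and an integer $n_0$, depending on the problem, such that for all $n\ge n_0$ and all $k$,
\[
 1-\exp\left\{-k\sqrt{\frac{\log L}{8n}}\right\}\le\Rdet(k)\le Ck\sqrt{\frac{\log L}{n}}.
\]
\end{theorem}

For large $n$, the optimal concordance therefore depends on the problem only through $L$, up to universal constants. Other features, such as the noise distribution and the total number of answers, enter the statement only through $n_0$.

\section{Discussion}
\label{sec:disc}

We determined the order of the number of outliers that a selected model can withstand when weak coefficients are allowed. No non-randomized criterion withstands a fixed fraction of data-dependent outliers uniformly over the coefficients. Under Assumption~\ref{ass} and the stated conditions on $b$, the best possible number is of order $\sqrt{n/\log(s+1)}$, and the gap criterion attains it. A fixed fraction becomes possible, for fixed $b$, with a seed on which the outliers do not depend.

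Several questions remain. We have not determined $\Rdet(k)$ for $b$ below the level in Eq.~\eqref{eq:bcond}. Theorem~\ref{thm:lower}(b) shows that its rate must change once $b$ is much smaller than $\sqrt{s/\{n\log(s+1)\}}$. The randomized rates are matched only for $k\ge\sqrt{ns\log P}$, and we make no claim that the randomized rule is computationally efficient. The high-dimensional upper bounds assume a known error variance, known bounds $s$ and $\kappa$, and uncontaminated explanatory variables. The constants have not been optimized, and no numerical experiments are reported.

\appendix

\section{On the regularity conditions}

\subsection{Conditions for the upper bounds}

\begin{assumption}
\label{ass}
We have $P\ge n\ge3$, and the following hold for a constant $\kappa\ge1$.
\begin{description}
 \item[(A-1)] $|x_{i,j}|\le\kappa$ for all $i,j$.
 \item[(A-2)] Every $\bu\in\R^P$ with $\lambda_0\|\bu\|_1^2\le\|\bu\|_2^2$ satisfies $\|\bX\bu\|_1\ge n\|\bu\|_2/\kappa$ and $\|\bX\bu\|_2\le\kappa\sqrt n\|\bu\|_2$.
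 \item[(A-3)] $s\lambda_0\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $\kappa$.
\end{description}
\end{assumption}

The constant $c_0$ is chosen last in the proofs. By (A-3), condition (A-2) applies to all vectors with $\|\bu\|_1^2\le Cs\|\bu\|_2^2$. For these vectors, $\|\bX\bu\|_2\ge\sqrt n\|\bu\|_2/\kappa$ and
\begin{equation}
 \#\{i:|\bx_i^\top\bu|\ge\|\bu\|_2/(2\kappa)\}\ge n/(4\kappa^4). \label{eq:smallball}
\end{equation}
To see Eq.~\eqref{eq:smallball}, let $\|\bu\|_2=1$ and call the count $m$. Then $n/\kappa\le\|\bX\bu\|_1\le n/(2\kappa)+\kappa\sqrt{mn}$.

\subsection{An example of the design}

Let the rows be i.i.d.\ with elements bounded by $B$. Suppose that $\ave(\bx_1^\top\bu)^2\le B\|\bu\|_2^2$ and $\ave|\bx_1^\top\bu|\ge\|\bu\|_2/B$ for all $\bu$; independent random signs are an example. With probability tending to one, for all $\bu$,
\[
 \left|\tfrac1n\|\bX\bu\|_2^2-\ave(\bx_1^\top\bu)^2\right|\le C_B\lambda_0\|\bu\|_1^2,\qquad
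 \left|\tfrac1n\|\bX\bu\|_1-\ave|\bx_1^\top\bu|\right|\le C_B\lambda_0\|\bu\|_1.
\]
The first bound is Hoeffding's inequality for the elements of $\bX^\top\bX$. The second follows from symmetrization, contraction, and the bounded differences inequality. Hence (A-1) and (A-2) hold with $\kappa$ depending only on $B$ when $\lambda_0\to0$.

\section{Proofs of theorems}

\subsection{Proof of Proposition~\ref{prop:est}}

\subsubsection*{(The LASSO-type estimator)}

We use $|\psi|\le1$, $0<\psi'\le1$, $|\psi''|\le1$, and $|(\log\psi')'|\le2$. Put $q=\ave\psi'(\epsilon_1)\in(0,1)$. Let $\mathcal{E}(t)$ be the set of $\be\in\R^n$ such that
\[
 \Bigl|\sum_iz_i\psi(e_i)\Bigr|\le t\kappa^2n\lambda_0,\qquad\Bigl|\sum_iz_iz_i'\{\psi'(e_i)-q\}\Bigr|\le t\kappa^2n\lambda_0
\]
whenever $\bm z$ and $\bm z'$ are among the columns of $\bX$ and the vectors $\bv_0,\ldots,\bv_s$. The latter are included for use in Theorem~\ref{thm:gap}. By Hoeffding's inequality,
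\[
 \prob\{\bm\epsilon\notin\mathcal{E}(3)\}\le6P\cdot P^{-9/2}+18P^2\cdot P^{-18}\le1/n.
\]
If $\bm\epsilon\in\mathcal{E}(3)$ and $d(\be,\bm\epsilon)\le\sqrt n$, then $\be\in\mathcal{E}(5)$. We take $\mathcal{G}=\bX\bb+\mathcal{E}(5)$.

For $\be\in\mathcal{E}(5)$, any numbers $|t_i|\le1$, and any $\bw$ with $\|\bw\|_1^2\le Cs\|\bw\|_2^2$, (A-2) and (A-3) give
\begin{equation}
 \sum_i\psi'(e_i-t_i)(\bx_i^\top\bw)^2\ge e^{-2}\bigl(q\|\bX\bw\|_2^2-5\kappa^2n\lambda_0\|\bw\|_1^2\bigr)\ge cn\|\bw\|_2^2. \label{eq:curv}
\end{equation}

\emph{Error.} Let $\by=\bX\bb+\be\in\mathcal{G}$, $\bu=\hat\bb(\by)-\bb$, and $S=\mathrm{supp}(\bb)$. Put $\bw=t\bu$ with $t=\min\{1,1/(\kappa\|\bu\|_1)\}$, so that $\|\bX\bw\|_\infty\le1$. By convexity, the objective in Eq.~\eqref{eq:lasso} at $\bb+\bw$ is no larger than at $\bb$. Let $D\ge0$ be the remainder of the first-order expansion of the loss at $\bb$. Since $\|\bX^\top\psi(\be)\|_\infty\le n\lambda/2$,
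\[
 D\le\tfrac12n\lambda\bigl(3\|\bw_S\|_1-\|\bw_{S^c}\|_1\bigr).
\]
Hence $\|\bw\|_1\le4\sqrt s\|\bw\|_2$, and Eq.~\eqref{eq:curv} gives $D\ge cn\|\bw\|_2^2$. It follows that $\|\bw\|_2\le C\sqrt s\lambda_0$ and $\|\bw\|_1\le Cs\lambda_0<1/\kappa$. Thus $t=1$, and
\begin{equation}
 \|\bu\|_2\le C\sqrt s\lambda_0,\qquad\|\bX\bu\|_2\le C\sqrt{ns}\,\lambda_0,\qquad\|\bX\bu\|_\infty\le\kappa\|\bu\|_1\le Cs\lambda_0\le1. \label{eq:err}
\end{equation}

\emph{Sparsity.} Take $m\le1/\lambda_0$ indices in the support of $\hat\bb(\by)$. Let $\bm z$ carry the signs of $\hat\bb(\by)$ at these indices and be zero elsewhere. The optimality conditions and (A-2) give
\[
 mn\lambda/2\le\bm z^\top\bX^\top\{\psi(\be-\bX\bu)-\psi(\be)\}\le\kappa\sqrt{mn}\,\|\bX\bu\|_2,
\]
so $m\le Cs$. Since $Cs+1\le1/\lambda_0$ by (A-3), the whole support has at most $Cs$ elements.

\emph{Sensitivity.} Let $\by'=\bX\bb+\be'\in\mathcal{G}$, define $\bu'$ accordingly, and put $\bD=\bu'-\bu$. By sparsity, $\|\bD\|_1\le C\sqrt s\|\bD\|_2$. Monotonicity of the subdifferential of the $L^1$-norm gives
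$(\bX\bD)^\top\{\psi(\be'-\bX\bu')-\psi(\be-\bX\bu)\}\ge0$. With Eqs.~\eqref{eq:curv} and \eqref{eq:err},
\begin{align*}
 cn\|\bD\|_2^2&\le(\bX\bD)^\top\{\psi(\be-\bX\bu)-\psi(\be-\bX\bu')\}\\
 &\le(\bX\bD)^\top\{\psi(\be'-\bX\bu')-\psi(\be-\bX\bu')\}\le2\kappa\|\bD\|_1\,d(\be,\be').
\end{align*}
Writing $d=d(\be,\be')$, we obtain
\begin{equation}
 \|\bD\|_2\le C\sqrt s\,d/n,\qquad\|\bD\|_1\le Csd/n,\qquad\|\bX\bD\|_2\le C\sqrt{s/n}\,d. \label{eq:sens}
\end{equation}
This proves (a).

\subsubsection*{(The depth estimator)}

Any $n$ affine functions on $\R^m$ have at most $(2n+1)^m$ sign patterns. Hence, for each data set, the vector of summands in Eq.~\eqref{eq:depth} takes at most $\{P(2n+1)\}^{3s}$ values as $(\bu,\bb')$ varies. Apply symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality. With probability at least $1-1/n$, all the averages at $\bY$ are within $C\sqrt s\lambda_0$ of their expectations. Replacing $k$ responses changes each average by at most $2k/n$.

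At $\bb'=\bb$ all expectations vanish, so the minimum of Eq.~\eqref{eq:depth} at $\bY'$ is at most $C\delta_k$. For general $\bb'$ and $\bu=\bb-\bb'$, the expectation is
\[
 \frac1n\sum_i\{2\Phi(|\bx_i^\top\bu|)-1\}\ge c\min\{\|\bu\|_2,1\}
\]
by Eq.~\eqref{eq:smallball}. Thus $\min\{\|\tilde\bb(\bY')-\bb\|_2,1\}\le C\delta_k$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need an isoperimetric inequality of the type of \cite{harper,bobkov} that holds for arbitrary product measures and a single replacement. We include its proof.

\begin{lemma}
\label{lem:iso}
Let $\mu$ be a product of $n$ Borel probability measures on Euclidean spaces. Let $A$ and $B$ be measurable sets such that $B$ contains every point within Hamming distance $k$ of $A$. Then
\[
 \Phi^{-1}(\mu(B))\ge\Phi^{-1}(\mu(A))+\frac{k}{2\sqrt n}.
\]
If moreover $\mu(B)\le1/L$ with $L\ge2$, then $\mu(A)\le\mu(B)\exp\{-k\sqrt{(\log L)/(8n)}\}$.
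\end{lemma}

\begin{proof}
By inner regularity we may take $A$ to be $\sigma$-compact. Its Hamming neighborhoods are then $\sigma$-compact, so it suffices to treat $k=1$ with $B$ equal to the neighborhood. We use induction on $n$. For $n=1$, either $A$ is empty or $B$ is the whole space.

Assume the claim for $n$ factors, put $h=1/(2\sqrt n)$, and consider $n+1$ factors. Let $A_y$ and $B_y$ be the sections at the value $y$ of the last coordinate. Write the measure of $A_y$ as $\Phi(t(y))$, and let $T=\sup_yt(y)$. The set $B_y$ contains the neighborhood of $A_y$ and every section $A_{y'}$. The claim is therefore trivial if $T=\pm\infty$. Otherwise, $B_y$ has measure at least $\Phi(\bar t(y)+h)$, where $\bar t=\max\{t,T-h\}\in[T-h,T]$. Put
\[
 G(u)=\Phi^{-1}\bigl(\ave\,\Phi(\bar t+u)\bigr).
\]
Then $G(0)\ge\Phi^{-1}(\mu(A))$ and $G(h)\le\Phi^{-1}(\mu(B))$.

Let $\phi=\Phi'$ and $I=\phi\circ\Phi^{-1}$. We have $G'(u)=\ave I(f)/I(\ave f)$, where $f=\Phi(\bar t+u)$ takes values in an interval $[p_0,p_1]$ with $\Phi^{-1}(p_1)-\Phi^{-1}(p_0)=h$. Let $\ell$ be the chord of the concave function $I$ over this interval. Since $I'=-\Phi^{-1}$, we have $|(I-\ell)'|\le h$ there. Hence
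\[
 I(p)-\ell(p)\le h\min\{p-p_0,\ p_1-p\}\le h^2I(p).
\]
The last step uses $p-p_0\le hI(p)$ for $p\le1/2$ and $p_1-p\le hI(p)$ for $p\ge1/2$. Thus $\ave I(f)\ge\ell(\ave f)\ge(1-h^2)I(\ave f)$, and
\[
 G(h)-G(0)\ge h(1-h^2)\ge\frac{1}{2\sqrt{n+1}}.
\]
This completes the induction.

For the second claim, assume $\mu(B)>0$. Put $z=\Phi^{-1}(\mu(B))\le0$ and $m=\phi(z)/\Phi(z)\ge|z|$. Using $\log x\le x/e$,
\[
 \log L\le-\log\Phi(z)=\tfrac12z^2+\tfrac12\log(2\pi m^2)\le2m^2.
\]
By log-concavity, $\Phi(z-u)\le\Phi(z)e^{-mu}$. Take $u=k/(2\sqrt n)$.
\end{proof}

We restrict $\bb$ to $[0,b]^s$, with all other coefficients zero. A model $J$ is then adequate exactly when $J\subset\{1,\ldots,s\}$, $\beta_j>0$ for $j\in J$, and $\beta_j<b$ for $j\notin J$. For a non-randomized rule, let $B_J=\{\by:\hat J(\by)=J\}$, and let $A_J$ be the set of points of $B_J$ at which the rule is $k$-concordant. Lemma~\ref{lem:iso} applies to each pair $(A_J,B_J)$.

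\subsubsection*{(Non-randomized rules)}

Lebesgue's covering theorem (\cite{hurewicz}) states that if an $s$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in $s+1$ of them. The same holds for relatively open sets, by shrinking the cover. The sets
\[
 U_J=\{\bb\in[0,b]^s:\ J\text{ is adequate for }\bb,\ \prob_{\bb}(B_J)>1/(s+1)\}
\]
are relatively open, and none meets two opposite faces. No point lies in $s+1$ of them, because the $B_J$ are disjoint. So some $\bb$ lies in none of them. At this $\bb$, Lemma~\ref{lem:iso} with $L=s+1$ gives
\[
 \sum_{J\text{ adequate}}\prob_{\bb}(A_J)\le\exp\left\{-k\sqrt{\frac{\log(s+1)}{8n}}\right\}\sum_J\prob_{\bb}(B_J).
\]
The left-hand side is the probability of success, which proves (a).

\subsubsection*{(Public seed)}

Fix the seed. By the Neyman--Pearson lemma, changing $\bb$ to $\bb'$ changes $\Phi^{-1}(\prob_{\bb}(B_J))$ by at most $\|\bX(\bb-\bb')\|_2$. With Lemma~\ref{lem:iso}, this gives
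\begin{equation}
 \prob_{\bb}(A_J)\le\prob_{\bb'}(B_J)\qquad\text{whenever }\|\bX(\bb-\bb')\|_2\le k/(2\sqrt n). \label{eq:shift}
\end{equation}
Let $M=\lceil2\kappa nb\sqrt s/k\rceil$ and $h=b/M$, and let $\bb$ range over $\{0,h,\ldots,Mh\}^s$. For $J$ adequate for $\bb$, put $\bb'=\bb-h\bm1_J$, where $\bm1_J$ is the indicator vector of $J$. Then $\bb'\in\{0,h,\ldots,(M-1)h\}^s$, and Eq.~\eqref{eq:shift} applies. The map $(\bb,J)\mapsto(\bb',J)$ is injective, so
\[
 \sum_{\bb}\sum_{J\text{ adequate}}\prob_{\bb}(A_J)\le\sum_{\bb'}\sum_J\prob_{\bb'}(B_J)\le M^s.
\]
Now average over the seed. At some grid point, the probability of success is at most $\{M/(M+1)\}^s\le e^{-s/(M+1)}$. Since $M+1\le4\max\{1,\kappa nb\sqrt s/k\}$, (b) follows.

\subsubsection*{(Secret seed)}

Consider a rule with risk $R$, and now put $M=\lceil\kappa nb/k\rceil$. For $m=0,\ldots,M$, let $p_m$ be the probability that the first variable is selected when $\beta_1=mb/M$ and all other coefficients vanish. Then $p_0\le R$ and $p_M\ge1-R$.

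Couple the response vectors for $m$ and $m+1$ by independent maximal couplings of their elements. The number $H$ of unequal elements is a sum of independent Bernoulli variables, and
\[
 \ave H\le\frac{b}{M\sqrt{2\pi}}\sum_i|x_{i,1}|\le\frac{\kappa nb}{2M}\le\frac k2.
\]
By Chebyshev's inequality, $\prob(H>k)\le4\ave H/k^2\le1/(4M)$. Replacing the first vector with the second when $H\le k$ is an allowed mechanism. Hence $|p_{m+1}-p_m|\le R+1/(4M)$. Summing gives $(M+2)R\ge3/4$. Since $M+2\le4\max\{1,\kappa nb/k\}$, (c) follows. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

The next lemma shows that near ties are rare. Gaussian integration by parts for a smoothed maximum is a familiar device (e.g., \cite{abernethy}). Here it is applied to scores on which each observation has a bounded effect, and the remaining terms $h_\nu$ may depend on the same data.

\begin{lemma}
\label{lem:ties}
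Let $N\ge2$, and let $\bv_1,\ldots,\bv_N\in\{-1,1\}^n$ have pairwise inner products at most $n/2$. Let $h_1,\ldots,h_N:\R^n\to\R$ be $(q/4)$-Lipschitz for the $L^1$-norm. For a standard normal vector $\bZ$, put $\Lambda_\nu=\bv_\nu^\top\psi(\bZ)+h_\nu(\bZ)$. For every $\delta>0$, the probability that the two largest $\Lambda_\nu$ differ by at most $\delta$ is at most
\[
 \frac{32\delta}{q}\sqrt{\frac{2\log N}{n}}+17N^2e^{-q^2n/8}.
\]
\end{lemma}

\begin{proof}
Put $p_\nu=e^{\Lambda_\nu/\delta}/\sum_{\nu'}e^{\Lambda_{\nu'}/\delta}$ and $\bm V=\sum_\nu p_\nu\bv_\nu$. This vector field is bounded and Lipschitz, so
\begin{equation}
 \ave\,\mathrm{div}\,\bm V=\ave\,\bZ^\top\bm V\le\ave\max_\nu\bv_\nu^\top\bZ\le\sqrt{2n\log N}. \label{eq:stein}
\end{equation}
Almost everywhere,
\[
 \mathrm{div}\,\bm V=\frac1{2\delta}\sum_{\nu\ne\nu'}p_\nu p_{\nu'}D_{\nu\nu'},\qquad D_{\nu\nu'}=(\bv_\nu-\bv_{\nu'})^\top(\nabla\Lambda_\nu-\nabla\Lambda_{\nu'}).
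\]
Let $T$ be the set of positions at which $\bv_\nu$ and $\bv_{\nu'}$ differ, so that $|T|\ge n/4$. The partial derivatives of the $h_\nu$ are bounded by $q/4$. Hence
\[
 D_{\nu\nu'}\ge4\sum_{i\in T}\{\psi'(Z_i)-q/4\}\ge-qn.
\]
Let $\mathcal{F}$ be the event that $\sum_{i\in T}\psi'(Z_i)\ge q|T|/2$ for all pairs. On $\mathcal{F}$, all $D_{\nu\nu'}\ge qn/4$. Hoeffding's inequality gives $\prob(\mathcal{F}^c)\le N^2e^{-q^2n/8}$.

On the event $\mathcal{T}$ of a near tie, $\max_\nu p_\nu\le e/(1+e)<3/4$, and so $\sum_{\nu\ne\nu'}p_\nu p_{\nu'}\ge1/4$. Therefore
\[
 \ave\,\mathrm{div}\,\bm V\ge\frac{qn}{2\delta}\left\{\frac1{16}\prob(\mathcal{T}\cap\mathcal{F})-\prob(\mathcal{F}^c)\right\}.
\]
Comparing this with Eq.~\eqref{eq:stein} proves the lemma.
\end{proof}

We may assume $k\le\sqrt n/2$, since the bound in the theorem is trivial otherwise.

\subsubsection*{(The gaps)}

For large $C_1$, either condition on $b$ gives $\|\hat\bb(\by)-\bb\|_\infty\le b/4$ on $\mathcal{G}$. On $\mathcal{G}$ we therefore have $\theta_{(s+1)}=0$, so $\sum_{\nu=0}^s\Gamma_\nu=1$. Moreover, $J_\nu$ is adequate whenever $\Gamma_\nu>0$, because its members have $\theta_j>0$ and the other variables have $\theta_j<1$.

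By Proposition~\ref{prop:est}(a) and Eq.~\eqref{eq:theta}, we can fix $c_1$ so small that
\begin{equation}
 2\tau\,\|\bt(\hat\bb(\by))-\bt(\hat\bb(\by'))\|_\infty\le\frac q8\,d(\by,\by')\qquad(\by,\by'\in\mathcal{G}). \label{eq:gaplip}
\end{equation}
Order statistics are $1$-Lipschitz for the maximum norm. Hence $\tau\Gamma_\nu$ is $(q/8)$-Lipschitz for $d$ on $\mathcal{G}$.

\subsubsection*{(The residual version)}

In the notation of the proof of Proposition~\ref{prop:est}, define on $\mathcal{E}(5)$
\[
 g_\nu(\be)=\bv_\nu^\top\{\psi(\be-\bX\bu)-\psi(\be)\}.
\]
Eq.~\eqref{eq:signs} and the definition of $\mathcal{E}(5)$ give
\begin{equation}
 \max_j\Bigl|\sum_iv_{\nu,i}\psi'(e_i)x_{i,j}\Bigr|\le Cn\lambda_0. \label{eq:orth}
\end{equation}
By Taylor's theorem and Eq.~\eqref{eq:err}, $|g_\nu(\be)|\le Cn\lambda_0\|\bu\|_1+\|\bX\bu\|_2^2\le Cns\lambda_0^2$. The second term of Eq.~\eqref{eq:gap} is thus at most $Cn\lambda_0$ in absolute value on $\mathcal{G}$.

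Next, write $g_\nu(\be')-g_\nu(\be)=T_1+T_2$, where
\begin{align*}
 T_1&=\bv_\nu^\top\bigl[\{\psi(\be'-\bX\bu')-\psi(\be')\}-\{\psi(\be-\bX\bu')-\psi(\be)\}\bigr],\\
 T_2&=\bv_\nu^\top\{\psi(\be-\bX\bu')-\psi(\be-\bX\bu)\}.
\end{align*}
Since $|\psi'(z)-\psi'(z')|\le\min\{|z-z'|,1\}$, we have $|T_1|\le\|\bX\bu'\|_\infty\,d\le Cs\lambda_0d$. By the mean value theorem, $T_2=-\sum_iv_{\nu,i}m_i\bx_i^\top\bD$, where $|m_i-\psi'(e_i)|\le|\bx_i^\top\bu|+|\bx_i^\top\bu'|$. Eqs.~\eqref{eq:err}, \eqref{eq:sens}, and \eqref{eq:orth} give
\[
 |T_2|\le Cn\lambda_0\|\bD\|_1+(\|\bX\bu\|_2+\|\bX\bu'\|_2)\|\bX\bD\|_2\le Cs\lambda_0d.
\]
By (A-3), $g_\nu$ is $(q/8)$-Lipschitz for $d$.

On $\mathcal{E}(5)$ we now have $\Lambda_\nu=\bv_\nu^\top\psi(\be)+h_\nu(\be)$, where $h_\nu=\tau\Gamma_\nu+g_\nu$ is $(q/4)$-Lipschitz for $d$. Extend $h_\nu$ to $\R^n$ with the same constant by McShane's formula. Apply Lemma~\ref{lem:ties} with $\bZ=\bm\epsilon$, $N=s+1$, and $\delta=6k$. With probability at least $1-Ck\sqrt{\log(s+1)/n}$, we have $\bm\epsilon\in\mathcal{E}(3)$ and the largest score leads by more than $6k$.

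On this event, every $\bY'$ obtained by $k$ replacements lies in $\mathcal{G}$. Each score changes by at most $2k+qk/4\le3k$, so $\hat\nu$ is unchanged. Some gap is at least $1/(s+1)$, so for large $C_1$,
\begin{equation}
 \tau\Gamma_{\hat\nu}\ge\frac{\tau}{s+1}-Cn\lambda_0>\sqrt n. \label{eq:biggap}
\end{equation}
Hence $J_{\hat\nu}$ is adequate. By Eqs.~\eqref{eq:gaplip} and \eqref{eq:biggap}, every $\theta_j$ moves by less than $\Gamma_{\hat\nu}/2$. The set $J_{\hat\nu}$ is therefore unchanged as well.

\subsubsection*{(The digit version)}

Averaging a normal density of unit variance over consecutive intervals of length $n^{-2}$ changes it by at most $n^{-2}$ in $L^1$. Thus the law of $(\bar{\bY},\bZ)$ is within $1/n$, in total variation, of a law under which $\bZ$ is standard normal and independent of $\bar{\bY}$. Under the latter law, condition on $\bar{\bY}$ and apply Lemma~\ref{lem:ties} with the constants $h_\nu=\tau\Gamma_\nu$ and $\delta=6k$. Hoeffding's inequality also gives $\max_\nu|\bv_\nu^\top\psi(\bZ)|\le3\sqrt{n\log n}$, except with probability at most $1/n$.

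If $\bm\epsilon\in\mathcal{E}(3)$, all the rounded vectors $\bar{\bY}'$ lie in $\mathcal{G}$, because $d(\bar{\bY}',\bY)\le k+1/n\le\sqrt n$. Also $d(\bar{\bY}',\bar{\bY})\le k$, and at most $k$ of the $Z_i$ change. The preceding argument now applies, with $6\sqrt{n\log n}$ in place of $Cn\lambda_0$ in Eq.~\eqref{eq:biggap}. That inequality holds under Eq.~\eqref{eq:bcond}. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

The two-point bound below is essentially that of \cite{kindler}. For a public seed we need a bound that is simultaneous over a Euclidean ball.

\begin{lemma}
\label{lem:round}
Let $\Theta\subset[0,1]^P$ consist of vectors supported on a common set of $s$ indices. The probability that the minimizer of Eq.~\eqref{eq:random} is not constant on $\Theta$ is at most $\pi\|\bt-\bt'\|_2$ if $\Theta=\{\bt,\bt'\}$. It is at most $33\sqrt s\,\delta$ if $\Theta$ lies within Euclidean distance $\delta$ of some $\bt\in\Theta$.
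\end{lemma}

\begin{proof}
Only subsets of the common support have positive weight. Let $w_J^-$ and $w_J^+$ be the infimum and supremum of $w_J$ over $\Theta$. If $E_J/w_J^-<E_{J'}/w_{J'}^+$ for all $J'\ne J$, then $J$ is selected throughout $\Theta$. These events are disjoint and have probabilities at least $w_J^-/\sum_{J'}w_{J'}^+$. As $\sum_Jw_J^+\ge1$, the probability in question is at most $\sum_J(w_J^+-w_J^-)$.

Put $r_J=\sqrt{w_J(\bt)}$, $r_J'=\sqrt{w_J(\bt')}$, and $\bm\eta=\pi(\bt'-\bt)/2$. The vectors $\bm r$ and $\bm r'$ have unit length and inner product $\prod_j\cos\eta_j\ge1-\|\bm\eta\|_2^2/2$. Hence
\[
 \sum_J|r_J^2-r_J'^2|\le2\|\bm r-\bm r'\|_2\le2\|\bm\eta\|_2,
\]
which is the first claim.

For the second, put $\zeta=\pi\delta/2$. We may assume $\zeta\sqrt s\le1$. The addition formulas for sine and cosine give
\[
 r_J'=\sum_T\pm\,r_{J\triangle T}\prod_{j\in T}\sin\eta_j\prod_{j\notin T}\cos\eta_j,
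\]
where $T$ ranges over subsets of the support. Since $\sum_{|T|=t}\prod_{j\in T}\eta_j^2\le\zeta^{2t}/t!$, the Cauchy--Schwarz inequality shows that, for all $\bt'\in\Theta$,
\[
 |r_J'-r_J|\le f_J:=\frac{\zeta^2}{2}r_J+\sum_{t\ge1}\frac{\zeta^t}{\sqrt{t!}}\Bigl(\sum_{|T|=t}r_{J\triangle T}^2\Bigr)^{1/2}.
\]
We have $\sum_J\sum_{|T|=t}r_{J\triangle T}^2=\binom st\le s^t/t!$. Therefore $\|\bm f\|_2\le\zeta^2/2+e^{\zeta\sqrt s}-1\le3\zeta\sqrt s$, and
\[
 \sum_J(w_J^+-w_J^-)\le\sum_J(4r_Jf_J+f_J^2)\le21\zeta\sqrt s\le33\sqrt s\,\delta.\qedhere
\]
\end{proof}

The theorem is trivial unless $\delta_k\le cb$ for a small $c$. In that case, work on the event of Proposition~\ref{prop:est}(b). All the estimates $\tilde\bb(\bY')$ are within $b/4$ of $\bb$. Hence the vectors $\bt(\tilde\bb(\bY'))$ vanish outside the support of $\bb$, and every model of positive weight is adequate. These vectors are also within $C\delta_k/b$ of each other.

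For a public seed, apply the second bound of Lemma~\ref{lem:round} conditionally on $\bY$. For a secret seed, apply the first conditionally on $(\bY,\bY')$. The exceptional probability $1/n$ is at most $\delta_k/b$. \qed

\subsection{Proof of Proposition~\ref{prop:edbbc}}

Constants may now also depend on $\alpha$, $\gamma$, and the bound on the inner products. The risk is non-decreasing in $k$ and $s\to\infty$, so we may assume $k\le\sqrt n$. Put $q_\alpha=\ave\rho_\alpha''(\epsilon_1)>0$. Take $\beta_j=\sqrt{A_n/(q_\alpha n)}$ for $j\le s$ and $\beta_j=0$ otherwise. Adequate models are subsets of $\{1,\ldots,s\}$, so we work with the first $s$ columns only.

For $\be$ within Hamming distance $k$ of $\bm\epsilon$ and for $\bu\in\R^s$, let $\bm W=\bX^\top\rho_\alpha'(\be)/\sqrt n$ and
\[
 F(\bu)=\sum_i\{\rho_\alpha(e_i-\bx_i^\top\bu)-\rho_\alpha(e_i)\},\qquad F_0(\bu)=-\sqrt n\,\bm W^\top\bu+\tfrac12q_\alpha n\|\bu\|_2^2.
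\]
With probability tending to one, simultaneously for all such $\be$ and $\bu$, we have $\|\bm W\|_\infty\le C\sqrt{\log n}$ and
\begin{align}
 |F(\bu)-F_0(\bu)|&\le C\sqrt{n\log n}\,\|\bu\|_1^2+Cn\|\bu\|_1\|\bu\|_2^2, \label{eq:taylor}\\
 F(\bu)&\ge cn\min\{\|\bu\|_2^2,1\}-C\sqrt{ns\log n}. \label{eq:global}
\end{align}
The bound on $\bm W$ and Eq.~\eqref{eq:taylor} follow from Hoeffding's inequality and Taylor's theorem, since the derivatives of $\rho_\alpha$ are bounded and $k\le\sqrt n$. For Eq.~\eqref{eq:global}, note that $\ave\{\rho_\alpha(\epsilon_1-t)-\rho_\alpha(\epsilon_1)\}\ge c\min\{t^2,1\}$, and use Eq.~\eqref{eq:smallball}. The function $-\rho_\alpha$ is a bounded mixture of indicators of intervals, so the uniform deviation is bounded by the sign-pattern argument used for Proposition~\ref{prop:est}(b).

The point $\bu=-\bb$ is feasible for every model, and $F(-\bb)\le CsA_n$. If $F(\bu)\le CsA_n$, then Eq.~\eqref{eq:global} gives $\|\bu\|_2^2=o(1/s)$, and Eq.~\eqref{eq:taylor} improves this to $\|\bu\|_2\le C\sqrt{sA_n/n}$. The minimizers of $F_0$ under the models lie in a ball of the same order. On such a ball,
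\[
 |F-F_0|\le Cs^2A_n^{3/2}/\sqrt n=o(\sqrt{A_n}/s).
\]
The function $F_0$ can be minimized coordinate by coordinate. We find that adding $j$ to any $J\subset\{1,\ldots,s\}\setminus\{j\}$ changes Eq.~\eqref{eq:edbbc} by
\begin{equation}
 A_n-\bigl(\sqrt{A_n}+W_j/\sqrt{q_\alpha}\bigr)^2+o(\sqrt{A_n}/s), \label{eq:flip}
\end{equation}
uniformly in $j$, $J$, and $\be$.

Put $m_\alpha=\max\rho_\alpha'$ and $t=m_\alpha k/(2\sqrt n)$. Let $H$ count the indices $j$ with $|W_j|\le t$ for the raw data. The $W_j$ are normalized sums of bounded independent variables, with a common constant variance and correlations $O(\sqrt{(\log n)/n})$. By the Berry--Esseen theorem in dimensions one and two (\cite{bentkus}), their rectangle probabilities differ from the normal ones by $O(n^{-1/2})$. Hence $\ave H\ge csk/\sqrt n\to\infty$ and $\mathrm{Var}\,H\le\ave H+Cs^2\sqrt{(\log n)/n}$. So $H\ge1$ with probability tending to one.

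Take such a $j$. With probability tending to one, for every column each sign occurs at least $k$ times among the $x_{i,j}\rho_\alpha'(\epsilon_i)$. Replacing $k$ responses with negative terms, so that these terms become $m_\alpha$, gives $t\le W_j\le3m_\alpha$. Similarly we can obtain $-3m_\alpha\le W_j\le-t$. As $ts\to\infty$, Eq.~\eqref{eq:flip} is negative in the first case and positive in the second. No subset of $\{1,\ldots,s\}$ minimizes the criterion in both cases. The rule is therefore inadequate or not $k$-concordant. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\subsubsection*{(The lower bound)}

For a rule $\hat\iota$, the sets $\{Q\in V_\iota:Q^n(\hat\iota=\iota)>1/L\}$ are open, and no point lies in $L$ of them. By the definition of $L$, they do not cover $\mathcal{Q}$. At an uncovered $Q$, every adequate answer has probability at most $1/L$. Apply Lemma~\ref{lem:iso} as in Theorem~\ref{thm:lower}(a).

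\subsubsection*{(The upper bound)}

We may assume $k\le\sqrt n$. Take a cover $(U_\iota)$ attaining $L$, and a continuous partition of unity $(\varphi_\iota)$ with $\varphi_\iota=0$ outside $U_\iota$. For each $Q$, the list $\mathcal{L}(Q)=\{\iota:Q\in U_\iota\}$ has at most $L$ members. All are adequate, and one has $\varphi_\iota(Q)\ge1/L$.

A family that is compact in total variation admits an estimator with values in the family that is uniformly consistent in total variation (\cite{yatracos}). We can thus fix a sample size $m$ and an estimator $\hat Q$ from $m$ observations such that $|\ave_Q\varphi_\iota(\hat Q)-\varphi_\iota(Q)|\le1/(8L)$ for all $\iota$ and $Q$.

Form $G=\lfloor n/(2m)\rfloor$ disjoint blocks of size $m$ from the first half of the sample. Let $h_\iota$ be the sum of $\varphi_\iota(\hat Q)$ over the blocks. By Hoeffding's inequality, for large $n$, we have $|h_\iota/G-\varphi_\iota(Q)|\le1/(4L)$ for all $\iota$, except with probability at most $1/n$. On this event, every answer outside $\mathcal{L}(Q)$ has $h_\iota\le\max_{\iota'\in\mathcal{L}(Q)}h_{\iota'}-G/(2L)$.

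For each of the last $n'=\lfloor n/2\rfloor$ observations, put $Z_i=\Phi^{-1}(KY_{i,1}-\lfloor KY_{i,1}\rfloor)$, where $Y_{i,1}$ is the first coordinate. For any absolutely continuous law, the fractional part tends to the uniform law in total variation as $K\to\infty$. The convergence is uniform on $\mathcal{Q}$, since $\mathcal{Q}$ is compact and mappings do not increase total variation distance. Choose $K=K_n$ so that $\bZ$ is within $1/n$ of a standard normal vector in total variation.

For large $n$, fix vectors $\bv_\iota\in\{-1,1\}^{n'}$ with pairwise inner products at most $n'/2$. Select the answer that maximizes $h_\iota+\bv_\iota^\top\psi(\bZ)$. The second terms are all at most $3\sqrt{n\log n}$ in absolute value, except with probability at most $2/n$. Since $G/L$ grows linearly in $n$, the answers outside $\mathcal{L}(Q)$ then trail the winner by more than $4\sqrt n$.

Each replacement changes each score by at most $2$. The rule therefore succeeds unless the two largest scores in $\mathcal{L}(Q)$ differ by at most $4k$. This cannot happen if the list has one member. Otherwise, condition on the first half of the sample and apply Lemma~\ref{lem:ties} to the list, with constant $h_\iota$ and $\delta=4k$. For $n\ge n_0$, the total probability of failure is at most $Ck\sqrt{(\log L)/n}$ with a universal $C$. \qed

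\end{document}
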